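# Stable Approximation by Recurrent Neural Networks Requires Analytic Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which linear sequence relationships can be stably approximated by recurrent neural networks (RNNs), in the sense of Wang, Li and Li. For linear, tanh and hardtanh networks with unrestricted weights, the memory kernel must be the Laplace transform of a finite measure on a shifted sector, and this condition is sufficient. Exponential decay is therefore not enough: the memory must also be analytic. For nonlinear targets, stability forces the response to small inputs to depend analytically on warpings of time. A target that ignores any window of past lags must then vanish on all small inputs. We quantify this obstruction by matching Jackson and Bernstein theorems in which the perturbation error takes the place of the degree. Finally, we show that exponential reparameterization with a normalized input removes the decay requirement but keeps the analyticity requirement.

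## 1 Introduction

Inverse approximation theorems describe the targets that a model class can approximate well. For RNNs, the known ones concern the decay of memory. Li et al. (2021, 2022) identified a *curse of memory* for linear RNNs. Wang, Li and Li (2024) extended it to nonlinear RNNs through *stable approximation*, which asks that the error stay under control when the weights are perturbed, uniformly in the width. Under some further hypotheses, they conclude that a stably approximable target has exponentially decaying memory.

They also state a converse for linear targets, supported by an experiment with the kernel $0.9^t$. This suggests that stability restricts only how long a target remembers. We ask whether it also restricts the *shape* of the memory. For example, can an RNN stably approximate a smooth weighted average of the inputs received between one and two seconds ago?

In the norm of their theorem, it cannot. Such a kernel needs hidden modes that oscillate many times before they decay. The approximant couples these modes only weakly to the input and output, but a perturbation of fixed size couples them strongly. We turn this observation into an exact theory that allows non-normal recurrent matrices and nonlinear activations.

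Our contributions are as follows.

1. We characterize the stably approximable linear targets (Theorem 3.3). To our knowledge, this is the first necessary and sufficient condition for stable approximation with all weights perturbed.
2. We prove that stably approximable nonlinear targets are analytic under time warping on small inputs (Theorem 3.5). No bound on the weights and no decay of the models' memory is assumed.
3. For kernels supported in a window, we show that accuracy $O((S\log S)^{-s})$ is attainable with perturbation error $S$ exactly when the kernel has Besov smoothness $1+s$ (Theorem 3.7).
4. We characterize the targets of the normalized, exponentially reparameterized linear RNN (Theorem 3.8). Power laws are included and oscillating power laws are excluded.

**Notation.** We write $|\cdot|$ for Euclidean and operator norms, $|\cdot|_p$ for $\ell^p$ norms, and $\|\mu\|$ for the total variation of a complex measure. The Laplace transform of $\mu$ is $t\mapsto\int e^{-\lambda t}d\mu(\lambda)$. Constants $C$ may change from line to line. For $Q\ge1$ and $a>0$, put
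$$\Lambda_Q=\{\lambda\in\mathbb C:|\lambda|\le Q\operatorname{Re}\lambda\},\qquad \Sigma_a=\{\lambda\in\mathbb C:\operatorname{Re}\lambda\ge a(1+|\operatorname{Im}\lambda|)\}.$$

## 2 Problem formulation and prior results

This section fixes the approximation problem and recalls what is known about its stable version.

### 2.1 Targets and norms

An *input* is a continuous, compactly supported $x:\mathbb R\to\mathbb R$ with $\|x\|_\infty\le1$. A *target* is a causal, time-homogeneous family of functionals $\mathbf H=\{H_t\}_{t\in\mathbb R}$ with $H_t(0)=0$. We use the norms
$$\|\mathbf H\|_{W^0}=\sup_{t,\;x\ne0}\frac{|H_t(x)|}{\|x\|_\infty},\qquad \|\mathbf H\|_{W^1}=\|\mathbf H\|_{W^0}+\|d\mathbf H/dt\|_{W^0}.$$
The second is the Sobolev-type norm of Wang, Li and Li, restricted to our inputs. The restriction only strengthens inverse theorems. Direct theorems need an amplitude bound, since a bounded activation limits the speed of the output.

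A *linear target* has the form $H_t(x)=\int_0^\infty\rho(s)x_{t-s}\,ds$ with a real kernel $\rho$. Its memory function is $|\rho|$. We have $\|\mathbf H\|_{W^0}=\|\rho\|_{L^1}$, and for $\rho\in W^{1,1}(0,\infty)$,
$$\|\mathbf H\|_{W^1}=\|\rho\|_*:=\|\rho\|_{L^1}+|\rho(0)|+\|\rho'\|_{L^1}.$$

### 2.2 RNNs and stable approximation

The RNN $\widehat{\mathbf H}_\theta$ of width $m$, with real weights $\theta=(W,U,c)$, is
$$\dot h_t=\sigma(Wh_t+Ux_t),\qquad \hat y_t=c^\top h_t,\tag{1}$$
where $h_t\in\mathbb R^m$ is zero before the input starts. Throughout, $\sigma$ is nondecreasing, Lipschitz and real-analytic near $0$, with $\sigma(0)=0$ and $\sigma'(0)=1$. This covers the identity, tanh and hardtanh.

We omit the bias $b$, since the zero state is at rest only when $b=0$. If one starts at the resting state $-W^{-1}b$ instead and subtracts the zero-input response, the bias cancels.

Let $|\theta|=\max(|W|,|U|,|c|)$. The *perturbation error* is
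$$E_\theta(\beta)=\sup_{|\tilde\theta-\theta|\le\beta}\|\mathbf H-\widehat{\mathbf H}_{\tilde\theta}\|_{W^1}.$$
A sequence of networks $\theta_m$ of width $m$ is a *stable approximation* if $E(\beta)=\limsup_mE_{\theta_m}(\beta)$ vanishes at $0$ and is finite and continuous on some interval $[0,\beta_0]$, $\beta_0>0$.

The main theorem of Wang, Li and Li deduces exponential decay of memory from stable approximation. It also assumes that $\sup_m|\theta_m|<\infty$ and that the memories of the perturbed models decay uniformly. We assume neither, so every restriction found below comes from stability alone.

## 3 Main results

We first characterize the linear targets and then treat nonlinear ones. Next we measure the instability caused by non-analytic memory, and finally we turn to reparameterization. Proofs are in Appendix A.

### 3.1 The stably approximable linear functionals

Our inverse theorems need much less than stability.

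**Definition 3.1.** Let $E^\circ_\theta(\beta)$ be the perturbation error when only $U$ and $c$ are perturbed. A sequence $\theta_m$ is a *weakly stable approximation* if $E_{\theta_m}(0)\to0$ and $\limsup_mE^\circ_{\theta_m}(\beta)<\infty$ for some $\beta>0$.

**Definition 3.2.** If a function $g$ on $(0,\infty)$ extends holomorphically to the sector $|\arg t|<\delta$, its *sectorial variation* is
$$V_\delta(g)=\sup_{|\phi|<\delta}\int_0^\infty|g'(re^{i\phi})|\,dr.$$
Otherwise $V_\delta(g)=\infty$.

**Theorem 3.3.** *For a linear target with kernel $\rho\in W^{1,1}(0,\infty)$, the following are equivalent.*

- *(a) The target has a stable approximation.*
- *(b) The target has a weakly stable approximation.*
- *(c) For some $a>0$, $\rho$ is the Laplace transform of a finite complex measure on $\Sigma_a$.*
- *(d) For some $\gamma,\delta>0$, $V_\delta(e^{\gamma t}\rho)<\infty$.*

*In this case the approximation can be chosen so that $E$ is Lipschitz on $[0,\beta_0]$.*

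**Interpretation.** The class does not depend on the activation. Condition (d) has two parts: $\gamma>0$ is the familiar curse of memory, and $\delta>0$ is the new requirement.

The kernels $0.9^t$, $e^{-t}/(1+t)$ and $e^{-t^2}$ satisfy (d). No nonzero compactly supported kernel does. The kernel $e^{-t}\cos(t^2)$ also fails, although it is entire and all its derivatives decay exponentially, because it is unbounded on rays close to the positive axis. Thus exponential decay does not imply stable approximability in the $W^1$ norm.

**Remark 3.4.** For hardtanh, the theorem describes *every* weakly stably approximable target on small inputs. By Lemma A.1(iii), all the approximants of large width are exactly linear on one ball $\|x\|_\infty\le r$. Their kernels are then Cauchy in $\|\cdot\|_*$, so the target is linear on that ball. The proof of (b)⇒(c) shows that its kernel satisfies (c).

### 3.2 Bernstein-type result for nonlinear functionals

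A nonlinear target has no kernel, so we express analyticity through its response to a change in the timing of the input. Let $\psi\in C^2(\mathbb R)$ have $\psi(0)=0$ and bounded derivative. Define the time warps
$$\alpha_\zeta(t)=t+\zeta\psi(t)$$
for $\zeta$ in the open interval $Z$ on which $\inf_t\alpha_\zeta'(t)>0$.

**Theorem 3.5.** *Suppose that $\mathbf H$ has a weakly stable approximation. There is $r>0$ such that, for every $\psi$ as above and every $C^1$ input with $\|x\|_\infty\le r$, the function*
$$\zeta\longmapsto H_0(x\circ\alpha_\zeta^{-1})$$
*is real-analytic on $Z$. In particular, taking $\psi(t)=t$, the function $\tau\mapsto H_0(x(\cdot/\tau))$ is real-analytic on $(0,\infty)$.*

The input itself need not be analytic. The proof bounds a resolvent of $W$ independently of the width, and uses this bound to continue all the approximants to one complex neighborhood in $\zeta$.

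Say that $\mathbf H$ *ignores a window* if, for some $0\le t_1<t_2$, we have $H_0(x)=H_0(\bar x)$ whenever the inputs $x$ and $\bar x$ agree outside $[-t_2,-t_1]$.

**Corollary 3.6.** *If $\mathbf H$ has a weakly stable approximation and ignores a window, then $H_t(x)=0$ for all $t$ and all inputs with $\|x\|_\infty\le r$.*

The window can be arbitrarily short and can lie anywhere in the past. So among targets that respond to arbitrarily small inputs, none with finite context or with a reaction delay is stably approximable.

### 3.3 The cost of non-analytic memory

Outside the class of Theorem 3.3, better accuracy forces a larger perturbation error. To measure this trade-off, define
$$\varepsilon_\beta(S)=\inf\{E_\theta(0):E_\theta(\beta)\le S\},$$
where the infimum runs over networks of all widths. Recall that $f\in L^1(\mathbb R)$ belongs to the Besov space $B^s_{1,\infty}$ if, for an integer $k>s$, its $k$-th differences with step $h$ have $L^1$ norm $O(|h|^s)$.

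**Theorem 3.7.** *Let $\rho\in W^{1,1}$ have compact support in $(0,\infty)$, and let $s>0$.*

- *(i) If $\rho\in B^{1+s}_{1,\infty}$, then $\varepsilon_\beta(S)=O((S\log S)^{-s})$ as $S\to\infty$, for all sufficiently small $\beta>0$.*
- *(ii) If this rate holds for some $\beta>0$, then $\rho\in B^{1+s}_{1,\infty}$.*
- *(iii) If $\rho\neq0$ is piecewise linear with finitely many pieces, then $\varepsilon_\beta(S)\asymp1/(S\log S)$ for all sufficiently small $\beta>0$.*

Parts (i) and (ii) have the form of the classical Jackson and Bernstein theorems, with $S\log S$ as the degree. By (iii), approximating a triangular averaging window to accuracy $\epsilon$ costs a perturbation error of order $\epsilon^{-1}/\log(1/\epsilon)$. Neither width nor nonlinearity reduces this order.

### 3.4 Reparameterization does not remove analyticity

Wang, Li and Li propose reparameterizations such as $W=-e^M$ as a remedy for the curse of memory. Weak stability does not involve the parameterization of $W$. To enlarge the class, we therefore also normalize the input:
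$$\dot h_t=A(Ux_t-h_t),\qquad \hat y_t=c^\top h_t,\qquad A=e^M.\tag{2}$$
Here $e^M$ is the matrix exponential, and all of $(M,U,c)$ are perturbed. In this subsection errors are measured in the weaker norm $W^0$.

**Theorem 3.8.** *For a linear target with $\rho\in L^1(0,\infty)$, the following are equivalent.*

- *(a) The target has a stable approximation by the models (2).*
- *(b) The target has a weakly stable approximation by the models (2), with arbitrary invertible matrices $A$ allowed.*
- *(c) For some $\delta>0$, $\rho$ agrees almost everywhere with a function holomorphic in $|\arg t|<\delta$ that satisfies $\sup_{|\phi|<\delta}\int_0^\infty|\rho(re^{i\phi})|\,dr<\infty$.*

The kernels $(1+t)^{-p}$, $p>1$, satisfy (c). These include the kernel $(1+t)^{-1.1}$ from the experiments of Wang, Li and Li. Window kernels and the seasonal kernels $(1+t)^{-p}\cos t$ fail (c). The implication (b)⇒(a) shows that the exponential is optimal for this model: no parameterization by invertible matrices $A$ gives a larger class.

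## 4 Related work

The closest results are the inverse theorems of Li et al. (2022) and Wang, Li and Li (2024), and their counterparts for state-space models (Wang and Xue, 2023; Wang and Li, 2024). All of these conclude decay of memory. Wang and Li also give a positive result for reparameterized models, with only the recurrent weights perturbed. Song (2026) quantifies the state dimension and contraction margin needed to forecast algebraic memory. Ran-Milo et al. (2024) show that real diagonal models need exponentially large dimension or weights for copying, whereas complex ones do not. Our obstruction applies to arbitrary recurrent matrices, including those with complex spectrum. Input normalization and parameter sensitivity are studied by Orvieto et al. (2023) and Zucchet and Orvieto (2024), and time warping by Tallec and Ollivier (2018).

Several of our tools come from operator theory. The estimate in Lemma A.1(i) is a weak square function estimate, which Cowling et al. (1996) related to the $H^\infty$ calculus of McIntosh (1986). Jacob, Schwenninger and Zwart (2017) derive this estimate, and analyticity of the semigroup, from admissibility for bounded inputs. Lemma A.2 is a quantitative version of that theory. We prove it in full because Theorem 3.7 needs the constants. Functions of finite sectorial variation are studied, with reproducing formulas related to Lemma A.3, by Batty, Gomilko and Tomilov (2023). The proof of Theorem 3.5 adapts the parameter trick for parabolic equations (Angenent, 1990). Realization of kernels by infinite-dimensional systems, without weight perturbations, goes back at least to Baras and Brockett (1975).

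## 5 Conclusion

Stable approximation constrains the shape of a target's memory as well as its length. For linear targets we have found the exact condition, and for window kernels the exact cost of violating it.

The results concern scalar inputs in continuous time. For the plain RNN (1) they use the derivative term of the $W^1$ norm, and we do not characterize its targets in $W^0$. For nonlinear targets of tanh networks we obtain a necessary condition on small inputs. A full characterization in that case remains open.

## Appendix A. Proofs

The theorems rest on four lemmas, stated and proved in Section A.5:

- Lemma A.1 extracts width-independent bounds from the perturbation error.
- Lemma A.2 converts these bounds into a Laplace representation.
- Lemma A.3 relates such representations to sectorial variation.
- Lemma A.4 builds a stable network from a representation.

We write $\mathcal N(z)=\sigma(z)-z$, applied entrywise.

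### A.1 Proof of Theorem 3.3

The implication (a)⇒(b) is immediate.

**(b)⇒(c).** Lemma A.1 applies to all large $m$ with one constant $\kappa$. By its part (iv), the kernels $\rho_m(t)=c_m^\top e^{tW_m}U_m$ converge to $\rho$ in $\|\cdot\|_*$, and hence uniformly. By Lemma A.2 with $b=1$, they are Laplace transforms of measures $\mu_m$ on $\Sigma_{1/(4\kappa)}$ with $\|\mu_m\|\le C\kappa^{10}$.

Let $\mu$ be a weak-* limit of a subsequence. For $t>0$, the function $\lambda\mapsto e^{-\lambda t}$ vanishes at infinity on $\Sigma_{1/(4\kappa)}$. Therefore $\rho(t)=\int e^{-\lambda t}d\mu$.

**(c)⇒(a).** We have $\Sigma_a\subset\Lambda_{1+1/a}\cap\{\operatorname{Re}\lambda\ge a\}$. Apply Lemma A.4 with $\epsilon$ tending to zero sufficiently slowly as $m\to\infty$. Then $E(0)=0$. On $[0,\beta_0]$, the function $E$ is an upper limit of functions with a common Lipschitz constant, so it is Lipschitz.

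**(c)⇔(d).** Since $\Sigma_a-a\subset\Lambda_{1+1/a}$, Lemma A.3(i) gives (d) with $\gamma=a$. Conversely, assume (d) with $\delta\le1$. Apply Lemma A.3(ii) to $g=e^{\gamma t}\rho$, and represent $g(\infty)$ by an atom at $0$. Then $\rho$ is the transform of a finite measure on $\gamma+\Lambda_{5/\delta}$. This set lies in $\Sigma_a$ for $a=\min(\gamma,\delta/5)$. ∎

### A.2 Proofs of Theorem 3.5 and Corollary 3.6

**Proof of Theorem 3.5.** It suffices to prove analyticity at $\zeta=0$. For another point $\zeta_0$, replace $x$ and $\psi$ by $x\circ\alpha_{\zeta_0}^{-1}$ and $\psi\circ\alpha_{\zeta_0}^{-1}$, and $\zeta$ by $\zeta-\zeta_0$.

*Constants.* Take $\kappa$ from Lemma A.1, valid for all large $m$, and put $B=2\kappa+1$. Choose $z_*>0$ so that $\sigma$ extends holomorphically to a neighborhood of the disc $|w|\le z_*$, with $|\mathcal N'|\le1/(4B)$ on that disc. Set
$$r=\min\big(1,\,z_*/(4\kappa)\big).$$
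Fix $x$ and $\psi$, and choose $T>0$ with $x=0$ on $(-\infty,-T]$. Let $I=[-T,0]$, and let $\|\cdot\|_2$ be the norm of $L^2(I;\mathbb C^m)$. No constant below depends on $m$.

*A fixed point equation.* Let $h$ be the state for the input $x\circ\alpha_\zeta^{-1}$. Put $k=h\circ\alpha_\zeta$ and $z=Wk+Ux$. Then $k_0=h_0$ and
$$\dot k=(1+\zeta\psi')\sigma(z)=Wk+Ux+F_\zeta(z),\qquad F_\zeta(z)=\mathcal N(z)+\zeta\psi'\sigma(z).$$
By variation of constants, this is equivalent to
$$z=\Phi_\zeta(z):=Ux+\mathcal L\big(Ux+F_\zeta(z)\big),\qquad (\mathcal Lf)_t=W\int_{-T}^te^{(t-s)W}f_s\,ds.$$
The Fourier multiplier of $\mathcal L$ is $i\omega(i\omega-W)^{-1}-\mathrm{Id}$. By (6) below and Plancherel's theorem, $\|\mathcal Lf\|_2\le B\|f\|_2$. Also, $\mathcal L$ commutes with differentiation on the space
$$Y=\{f\in H^1(I;\mathbb C^m):f_{-T}=0\}.$$

*Estimates for complex $\zeta$.* Let $z,\bar z\in Y$ have entries of modulus at most $z_*$. We use the bounds $|\sigma'|\le2$ and $|\sigma(w)|\le2|w|$ on the disc, and $\|z\|_2\le T\|\dot z\|_2$. For $|\zeta|$ small in terms of $B,T,\psi$, they give
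$$\|F_\zeta(z)-F_\zeta(\bar z)\|_2\le\frac{\|z-\bar z\|_2}{2B},\qquad \Big\|\frac d{dt}F_\zeta(z)\Big\|_2\le\frac{\|\dot z\|_2}{2B}.$$
With $R=1+2(1+B)\kappa\|\dot x\|_2$, it follows that
$$\|\Phi_\zeta(z)-\Phi_\zeta(\bar z)\|_2\le\tfrac12\|z-\bar z\|_2,\qquad \Big\|\frac d{dt}\Phi_\zeta(z)\Big\|_2\le\tfrac12R+\tfrac12\|\dot z\|_2.\tag{3}$$

Let $z^0$ be the real solution for $\zeta=0$. Lemma A.1(iii) gives $|\sigma(z^0_t)|\le z_*/4$. Since $\sigma$ is monotone and $|\sigma(\pm z_*/2)|>z_*/4$, we obtain $|z^0_t|_\infty\le z_*/2$. Then (3) gives $\|\dot z^0\|_2\le R$.

*Continuation.* Put $\eta=z_*^2/(16R)$ and
$$\mathcal K=\{z\in Y:\|\dot z\|_2\le R,\ \|z-z^0\|_2\le\eta\}.$$
Every $f\in Y$ satisfies
$$\sup_t|f_t|^2\le2\|f\|_2\|\dot f\|_2.\tag{4}$$
Hence elements of $\mathcal K$ stay within $z_*/2$ of $z^0$, and (3) applies to them. Moreover,
$$\|\Phi_\zeta(z^0)-z^0\|_2\le2BTR\,\|\psi'\|_\infty|\zeta|,$$
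which is at most $\eta/2$ on a disc $|\zeta|<\zeta_1$ independent of $m$. Shrink this disc so that (3) holds on it. Then $\Phi_\zeta$ maps $\mathcal K$ into itself and halves $L^2$ distances.

The iterates $\Phi_\zeta^n(z^0)$ are holomorphic in $\zeta$ with values in $C(I;\mathbb C^m)$. By (4), they converge uniformly in $(t,\zeta)$ to a fixed point $z^\zeta$. Thus
$$y_m(\zeta)=c^\top\int_I(1+\zeta\psi')\,\sigma(z^\zeta)\,dt$$
is holomorphic on the disc. It is bounded independently of $m$, since $|c|\le\kappa$ and $\|z^\zeta\|_2\le TR$.

For real $\zeta$ the iterates are real, so uniqueness for (1) identifies $y_m(\zeta)$ with the output of the network. These outputs converge to $H_0(x\circ\alpha_\zeta^{-1})$. By Vitali's theorem, the limit extends holomorphically to the disc. ∎

**Proof of Corollary 3.6.** Shrink the window so that $t_1>0$, and fix $1<q<t_2/t_1$. Suppose that two $C^1$ inputs $x,\bar x$ of norm at most $r$ agree outside $[-qu,-u]$, for some $u>0$. Then
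$$H_0(x(\cdot/\tau))=H_0(\bar x(\cdot/\tau))\qquad\text{for } t_1/u<\tau<t_2/(qu).$$
By analyticity the equality also holds at $\tau=1$.

Now let $x$ be any $C^1$ input of norm at most $r$, and let $\epsilon>0$. Use a smooth partition of unity subordinate to intervals $(-qu,-u)$ to remove the part of $x$ before time $-\epsilon$, in finitely many steps. No step changes $H_0$ or increases the norm of the input. On the remaining input, every approximant of large width has output at most $\kappa^2\epsilon$ in modulus, by Lemma A.1(ii) and (iii). Hence $H_0(x)=0$.

Each approximant is continuous under uniform convergence of inputs with a common compact support, and so is their uniform limit $H_0$. Mollification therefore removes the $C^1$ assumption. Time-homogeneity gives the claim for all $t$. ∎

### A.3 Proof of Theorem 3.7

Let $\mathcal P_\nu$ be the set of functions in $L^1(\mathbb R)$ whose Fourier transform is supported in $[-\nu,\nu]$. Let $\mathcal E_\nu(f)$ be the $L^1$ distance from $f$ to $\mathcal P_\nu$. We use three classical facts (Nikol'skii, 1975; Triebel, 1983).

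- A function $f\in L^1$ lies in $B^s_{1,\infty}$ if and only if $\mathcal E_\nu(f)=O(\nu^{-s})$.
- Each $f\in\mathcal P_\nu$ is entire, with $\|f'\|_{L^1}\le\nu\|f\|_{L^1}$ and $\|f(\cdot+i\phi)\|_{L^1}\le e^{\nu|\phi|}\|f\|_{L^1}$.
- A compactly supported $f$ lies in $B^{1+s}_{1,\infty}$ if and only if $f'\in B^s_{1,\infty}$. This property is preserved by smooth changes of variable and by smooth multipliers.

**(i)** The function $f(u)=e^{e^u}\rho(e^u)$ lies in $B^{1+s}_{1,\infty}$. Take differences of successive near-best approximations from the spaces $\mathcal P_{2^j}$. This gives $f=\sum_{j\ge1}f_j$ in $W^{1,1}(\mathbb R)$, with real $f_j\in\mathcal P_{2^j}$ and $\|f_j'\|_{L^1}\le C2^{-js}$.

Put $g_j(t)=f_j(\log t)$, $\eta=\min(1,s/2)$ and $\delta_j=\eta j2^{-j}$. The $\delta_j$ are nonincreasing, $g_j(\infty)=0$, and
$$V_{\delta_j}(g_j)\le Ce^{\eta j}2^{-js}\le Ce^{-js/6}.$$
By Lemma A.3(ii), $g_j$ is the transform of a measure on $\Lambda_{5/\delta_j}$ of total variation at most $Cje^{-js/6}$. These bounds have a finite sum $L$.

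Therefore $\rho_n=e^{-t}\sum_{j\le n}g_j$ satisfies the hypotheses of Lemma A.4 with $\gamma=1$, this $L$, and $Q=5/\delta_n$. Since $\sup|g_j|\le\|g_j'\|_{L^1}=\|f_j'\|_{L^1}$, we also have
$$\|\rho-\rho_n\|_*\le4\sum_{j>n}\|f_j'\|_{L^1}\le C2^{-ns}.$$
The radius $\beta_0$ in Lemma A.4 does not depend on $n$. For the target $\rho$, we thus obtain networks with
$$E_\theta(0)\le C2^{-ns},\qquad E_\theta(\beta_0)\le C2^n/n.$$
Choose the largest $n$ with $C2^n/n\le S$. Then $2^n\asymp S\log S$, which proves (i).

**(ii)** Fix $\beta>0$ and $N>0$. Let $S\ge2$ and $E_\theta(\beta)\le S$, and put $\rho_\theta(t)=c^\top e^{tW}U$. Lemmas A.1, A.2 and A.3(i) give
$$V_\delta(\rho_\theta)\le CS^{11}\qquad\text{with }\delta=1/(CS).$$
Set $F(u)=\frac d{du}\rho(e^u)$ and $F_\theta(u)=\frac d{du}\rho_\theta(e^u)$. By Lemma A.1(iv), $\|F-F_\theta\|_{L^1}\le E_\theta(0)$. The function $F_\theta$ is holomorphic in $|\operatorname{Im}u|<\delta$, with $L^1$ norm at most $CS^{11}$ on every horizontal line. Cauchy's formula gives
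$$\|F_\theta^{(k)}\|_{L^1}\le CS^{11}k!\,\delta^{-k}.$$

Fix a Schwartz function $K\in\mathcal P_1$ of integral $1$, and define $R_\nu f=f-\nu K(\nu\,\cdot)*f$. This operator commutes with differentiation and satisfies $\|R_\nu f\|_{L^1}\le C_K\nu^{-1}\|f'\|_{L^1}$. Also $f-R_\nu^kf\in\mathcal P_\nu$. Hence
$$\mathcal E_\nu(F_\theta)\le CS^{11}\Big(\frac{C_Kk}{\nu\delta}\Big)^k.$$
Take $k=\lceil(N+11)\log S\rceil$ and $\nu=eC_Kk/\delta$, and then take the infimum over $\theta$. We obtain
$$\mathcal E_{C_NS\log S}(F)\le\varepsilon_\beta(S)+CS^{-N}.\tag{5}$$
With $N>s$, the assumed rate gives $\mathcal E_\nu(F)=O(\nu^{-s})$. So $F\in B^s_{1,\infty}$, and therefore $\rho\in B^{1+s}_{1,\infty}$.

**(iii)** Here $\rho'$ has bounded variation, so (i) applies with $s=1$. For the lower bound, note that $F$ is compactly supported and piecewise smooth, with nonzero jumps $d_k$ at finitely many distinct points $u_k$. Its Fourier transform satisfies
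$$i\xi\hat F(\xi)=\sum_kd_ke^{-i\xi u_k}+o(1)\qquad(\xi\to\infty).$$
The mean square of the sum over $[\nu,2\nu]$ tends to $\sum_kd_k^2>0$. Thus $\mathcal E_\nu(F)\ge\sup_{\xi\ge\nu}|\hat F(\xi)|\ge1/(C\nu)$ for large $\nu$. Now use (5) with $N=2$. ∎

### A.4 Proof of Theorem 3.8

Let $g(t)=\int_t^\infty\rho$. Condition (c) says that $V_\delta(g)<\infty$ for some $\delta>0$. The implication (a)⇒(b) is immediate.

**(b)⇒(c).** The model (2) has kernel $c^\top Ae^{-tA}U$. Suppose that $E_\theta^\circ(\beta)\le S$. For real unit vectors $u,v$, the signed sums in the proof of Lemma A.1 give
$$\|v^\top Ae^{-tA}u\|_{L^1}\le S/\beta^2,\qquad \|c^\top Ae^{-tA}u\|_{L^1}\le S/\beta,\qquad \|v^\top Ae^{-tA}U\|_{L^1}\le S/\beta.$$
Since $A$ is invertible, the first bound shows that $-A$ is Hurwitz. Integrating the other two kernels then gives $|c|,|U|\le S/\beta$.

Apply Lemma A.2 with $W=-A$, $b=0$ and $\kappa=1+S/\beta^2$. The functions $c_m^\top e^{-tA_m}U_m$ are thus transforms of uniformly bounded measures on one sector $\Lambda_Q$. They converge uniformly to $g$. A weak-* limit, as in Section A.1, represents $g$, and Lemma A.3(i) gives (c).

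**(c)⇒(a).** By Lemma A.3(ii), $\rho(t)=\int\lambda e^{-\lambda t}d\mu$ for a finite measure on some $\Lambda_Q\setminus\{0\}$. On this set the map $\lambda\mapsto\lambda e^{-\lambda t}\in L^1$ is bounded and continuous. So $\rho$ is an $L^1$ limit of finite sums $\operatorname{Re}\sum_ka_k\lambda_ke^{-\lambda_kt}$ with $\sum_k|a_k|\le\|\mu\|$.

Realize each sum by $2\times2$ blocks as in Step 1 of Lemma A.4, letting $M$ act on the $k$-th block as multiplication by $\log\lambda_k$. Pad $M,U,c$ with zeros to reach any larger width. Then $|U|,|c|\le\|\mu\|^{1/2}$, and $M$ is real and normal with spectrum in the strip $|\operatorname{Im}w|\le\vartheta:=\arccos(1/Q)$.

Put $\beta_0=(\pi/2-\vartheta)/3$. For every complex matrix $\Delta$ with $|\Delta|\le2\beta_0$, the numerical range of $M+\Delta$ lies in the strip $|\operatorname{Im}w|\le\pi/2-\beta_0$. The state at time $0$ is $f(M+\Delta)U$, where
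$$f(w)=\int_0^\infty x_{-t}\,e^w\exp(-te^w)\,dt.$$
The function $f$ is entire, and $|f|\le\|x\|_\infty/\sin\beta_0$ on that strip.

By Crouzeix and Palencia (2017), for any square matrix $X$ and entire $f$, the norm $|f(X)|$ is at most $1+\sqrt2$ times the maximum of $|f|$ on the numerical range of $X$. Hence $|f(M+\Delta)|\le C\|x\|_\infty$ for $|\Delta|\le2\beta_0$. Cauchy's estimate along complex lines shows that $\Delta\mapsto f(M+\Delta)$ is $C\|x\|_\infty$-Lipschitz on $|\Delta|\le\beta_0$.

The model is therefore Lipschitz in $(M,U,c)$ on the ball of radius $\beta_0$, with a constant independent of the width. So $E(0)=0$ and $E$ is Lipschitz on $[0,\beta_0]$. ∎

### A.5 Lemmas

**Lemma A.1.** *Suppose that $E^\circ_\theta(\beta)\le S$, and put $\kappa=\max(1,S/\beta,S/\beta^2)$. Then:*

- *(i) $\|v^\top e^{tW}u\|_*\le\kappa|u||v|$ for all real $u,v$. In particular, $W$ is Hurwitz.*
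- *(ii) $|U|,|c|\le\kappa$.*
- *(iii) $|\dot h_t|\le\kappa\|x\|_\infty$ for every input and every $t$.*
- *(iv) If the target is linear with kernel $\rho\in W^{1,1}$, then $\|\rho-c^\top e^{tW}U\|_*\le E_\theta(0)$.*

*Proof.* Fix an input $x$, and drive the network by $\epsilon x$ up to a fixed time. Grönwall's inequality gives $h=O(\epsilon)$, so $\mathcal N(Wh+\epsilon Ux)=O(\epsilon^2)$. As $\epsilon\to0$, the quotients $h/\epsilon$ and $\dot h/\epsilon$ therefore converge to the state and velocity of the linear network with the same weights. Consequently, linearizing a finite linear combination of networks and linear targets does not increase its $W^1$ norm. This proves (iv).

For unit vectors $u,v$, consider the four networks $(W,\,U+s_1\beta u,\,c+s_2\beta v)$ with $s_1,s_2=\pm1$. Sum them with coefficients $s_1s_2$, or $s_1$, or $s_2$. In each case the coefficients add up to zero, so the target cancels and the sum has norm at most $4S$. The three linearized sums have kernels
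$$4\beta^2v^\top e^{tW}u,\qquad 4\beta\,c^\top e^{tW}u,\qquad 4\beta\,v^\top e^{tW}U.$$
The first gives (i). The other two, evaluated at $t=0$, give (ii).

Finally, the networks $(W,U,c\pm\beta v)$ differ by the functional $2\beta v^\top h_t$, which therefore has norm at most $2S$. This gives (iii). ∎

**Lemma A.2.** *Let $b\in\{0,1\}$, $\kappa\ge1$ and $a=1/(4\kappa)$. Let $W$ be real and Hurwitz. Suppose that, for all real $u,v$, the function $k(t)=v^\top e^{tW}u$ satisfies*
$$b\|k\|_{L^1}+|k(0)|+\|k'\|_{L^1}\le\kappa|u||v|.$$
*Then*
$$(b+|s|)\,|(s-W)^{-1}|\le2\kappa\qquad(\operatorname{Re}s\ge0).\tag{6}$$
*Moreover, for real $c,U$, the function $c^\top e^{tW}U$ is the Laplace transform of a measure $\mu$ on the contour $\Gamma=\{a(b+|\omega|)+i\omega:\omega\in\mathbb R\}$, with $\|\mu\|\le C\kappa^8|c||U|$. The constant $C$ is absolute.*

*Proof.* We have
$$v^\top(s-W)^{-1}u=\int_0^\infty e^{-st}k\,dt,\qquad s\,v^\top(s-W)^{-1}u=k(0)+\int_0^\infty e^{-st}k'\,dt.$$
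These identities give (6), since passing from real to complex vectors costs at most a factor $2$.

Put $A=-W$. Expanding in a Neumann series about $i\omega$, we get
$$|(\xi+i\omega-A)^{-1}|\le\frac{4\kappa}{b+|\omega|}\qquad\text{for }0\le\xi\le a(b+|\omega|).$$
As $A$ is also invertible, its spectrum lies strictly to the right of $\Gamma$.

*Square function bounds.* For $j\in\mathbb Z$, let $T_j=e^{2^jW}$ and $D_j=T_j-T_{j+1}=T_j-T_j^2$. The hypothesis gives $|T_j|\le\kappa$. It also gives $|\sum_j\pm D_j|\le\kappa$ for every finite signed sum, because $\sum_j|k(2^j)-k(2^{j+1})|\le\|k'\|_{L^1}$. Averaging over the signs yields
$$\sum_j|D_jU|^2\le\kappa^2|U|^2,\qquad \sum_j|D_j^\top c|^2\le\kappa^2|c|^2.\tag{7}$$

*A decomposition of the identity.* Let $p(w)=1-10w^3+15w^4-6w^5$. Then $p(0)=1$, $p(1)=0$ and $p'(w)=-30w^2(1-w)^2$. So $p(w^2)-p(w)$ vanishes to third order at $0$ and at $1$, and
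$$p(w^2)-p(w)=(w-w^2)^3q(w)$$
for a fixed polynomial $q$ of degree four. We have $T_j\to0$ as $j\to\infty$ and $T_j\to\mathrm{Id}$ as $j\to-\infty$. Telescoping gives
$$\mathrm{Id}=\sum_jD_j^3\,q(T_j).$$

*The measure.* Let $d_j(\lambda)=e^{-2^j\lambda}-e^{-2^{j+1}\lambda}$, and orient $\Gamma$ downwards. By Cauchy's formula,
$$e^{tW}D_j=\frac1{2\pi i}\int_\Gamma e^{-\lambda t}d_j(\lambda)(\lambda-A)^{-1}d\lambda.$$
On $\Gamma$ we have $|d_j(\lambda)|\le2^{j+1}(b+|\omega|)e^{-2^ja|\omega|}$. Hence
$$\int_\Gamma|d_j(\lambda)|\,|(\lambda-A)^{-1}|\,|d\lambda|\le C\kappa^2.$$
Define
$$d\mu=\frac1{2\pi i}\sum_jd_j(\lambda)\,(D_j^\top c)^\top q(T_j)(\lambda-A)^{-1}(D_jU)\,d\lambda.$$
Using $|q(T_j)|\le C\kappa^4$, the bounds (7) and the Cauchy–Schwarz inequality, we get $\|\mu\|\le C\kappa^8|c||U|$. The transform of $\mu$ is $\sum_jc^\top e^{tW}D_j^3q(T_j)U=c^\top e^{tW}U$. ∎

**Lemma A.3.**

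- *(i) If $g$ is the Laplace transform of a finite measure $\mu$ on $\Lambda_Q$, then $V_{1/(2Q)}(g)\le2Q\|\mu\|$.*
- *(ii) If $0<\delta\le1$ and $V_\delta(g)<\infty$, then $g-g(\infty)$ is the Laplace transform of a measure $\mu$ on $\Lambda_{5/\delta}\setminus\{0\}$ with $\|\mu\|\le C\log(e/\delta)V_\delta(g)$. The constant $C$ is absolute.*

*Proof.* (i) For $\lambda\in\Lambda_Q$ and $|\phi|<1/(2Q)$, we have $\operatorname{Re}(\lambda e^{i\phi})\ge|\lambda|/(2Q)$. Differentiate under the integral and integrate along the ray.

(ii) Let $\Gamma$ be the positively oriented boundary of the sector $|\arg u|<\delta/2$. The function $r\mapsto\int_{|\phi|\le\delta/2}|g'(re^{i\phi})|\,d\phi$ is integrable on $(0,\infty)$. So the integrals of $|g'|$ over circular arcs tend to zero along some radii $r\to0$ and some radii $r\to\infty$. Cauchy's formula then gives, for $t>0$,
$$g'(t)=\frac1{2\pi i}\int_\Gamma g'(u)\Big(\frac1{t+u}-\frac1{t-u}\Big)du.$$

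For $w=|w|e^{2i\alpha}$ with $|\alpha|<\pi/2$, let $\nu_w$ be the measure $(e^{-\lambda|w|}-e^{-\lambda w})\,d\lambda/\lambda$ on the ray $\arg\lambda=-\alpha$. Its transform has derivative $(t+w)^{-1}-(t+|w|)^{-1}$, and
$$\|\nu_w\|\le2\int_0^\infty\min(1,1/s)\,e^{-s\cos\alpha}ds\le C\log(e/\cos\alpha).$$
For $w=\pm u$ with $u\in\Gamma\setminus\{0\}$, we have $\cos\alpha\ge\sin(\delta/4)\ge\delta/5$. Therefore
$$\mu=\frac1{2\pi i}\int_\Gamma g'(u)\,(\nu_u-\nu_{-u})\,du$$
is carried by $\Lambda_{5/\delta}\setminus\{0\}$ and satisfies the stated bound. Its transform has derivative $g'$ and vanishes at infinity. ∎

**Lemma A.4.** *Given $\gamma,L>0$, there are $\beta_0,C>0$, depending only on $\gamma$, $L$ and $\sigma$, with the following property. Let the real kernel $\rho$ be the Laplace transform of a measure on $\Lambda_Q\cap\{\operatorname{Re}\lambda\ge\gamma\}$ of total variation at most $L$. For every $\epsilon>0$ and all sufficiently large $m$, there is a network of width $m$ such that $E_\theta(0)\le\epsilon$ and $E_\theta$ is $CQ$-Lipschitz on $[0,\beta_0]$.*

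*Proof.* We spread each oscillating mode over many neurons and give all other directions a plain leak. Then no small perturbation can push a neuron out of the nearly linear range of $\sigma$, however large $Q$ is.

*Step 1: a finite linear model.* On the support of the measure, the map $\lambda\mapsto e^{-\lambda t}$ is bounded and continuous in $\|\cdot\|_*$. So $\rho$ is within $\epsilon/2$ of a finite sum $\rho_0=\operatorname{Re}\sum_ka_ke^{-\lambda_kt}$, with the $\lambda_k$ in that support and $\sum_k|a_k|\le L$.

Identify $\mathbb R^2$ with $\mathbb C$. On the $k$-th block, let $W_0$ be multiplication by $-\lambda_k$, and let the components of $U_0$ and $c_0$ be $|a_k|^{1/2}$ and $|a_k|^{1/2}e^{-i\arg a_k}$. Then $\rho_0=c_0^\top e^{tW_0}U_0$, the matrix $W_0\in\mathbb R^{N\times N}$ is normal, and $|U_0|,|c_0|\le\sqrt L$.

*Step 2: the network.* Let $n=\lfloor m/N\rfloor$. Define the isometry
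$$J:\mathbb R^N\to\mathbb R^m,\qquad J\xi=n^{-1/2}(\xi,\dots,\xi,0,\dots,0),$$
with $n$ copies of $\xi$. It satisfies $|J\xi|_\infty\le n^{-1/2}|\xi|$ and $|J^\top f|\le n^{-1/2}|f|_1$. Put
$$P=\mathrm{Id}-JJ^\top,\qquad W=JW_0J^\top-\gamma P,\qquad U=JU_0,\qquad c=Jc_0.$$

Fix a time $T$, and write $\|f\|=\sup_{t\le T}|f_t|$. Define
$$(Gf)_t=\int_0^\infty e^{sW}f_{t-s}\,ds,\qquad \dot Gf=\frac d{dt}Gf=f+WGf.$$
Diagonalizing the normal matrix $W$ unitarily gives, for a constant vector $u$,
$$\|Gf\|\le\frac{\|f\|}\gamma,\qquad \|\dot G(ux)\|\le2Q|u|\|x\|,\qquad \|\dot Gf\|\le2\|f\|+\frac{|W_0|}\gamma\|J^\top f\|.\tag{8}$$

Choose $K,z_*>0$ such that $|\mathcal N'(w)|\le K|w|\le1/24$ for real $|w|\le z_*$. Call a signal $z$ *small* if $|z_t|_\infty\le z_*$ and $|z_t|\le n^{1/4}$ for $t\le T$. For small $z,\bar z$, we have $\|z-\bar z\|\le2\|\sigma(z)-\sigma(\bar z)\|$. The Cauchy–Schwarz inequality gives $|\mathcal N(z_t)-\mathcal N(\bar z_t)|_1\le2Kn^{1/4}|z_t-\bar z_t|$, so
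$$\|J^\top(\mathcal N(z)-\mathcal N(\bar z))\|\le2Kn^{-1/4}\|z-\bar z\|.\tag{9}$$
For large $n$, (8) and (9) yield
$$\|\dot G(\mathcal N(z)-\mathcal N(\bar z))\|\le\tfrac18\|z-\bar z\|\le\tfrac14\|\sigma(z)-\sigma(\bar z)\|.\tag{10}$$

*Step 3: pre-activations remain small.* Take $\beta_0\le\min(1,\gamma/4)$. Consider the weights $W+\Delta$ and $U+u$ with $|\Delta|,|u|\le\beta_0$. Let $z=(W+\Delta)h+(U+u)x$, so that $\dot h=\sigma(z)$. Then
$$h=G\big((U+u)x+\Delta h+\mathcal N(z)\big),\qquad \dot h=\dot G\big((U+u)x\big)+G\Delta\dot h+\dot G\mathcal N(z).\tag{11}$$
Suppose that $z$ is small up to time $T$. By (8) and (10), each of the last two terms has norm at most $\frac14\|\dot h\|$. We obtain bounds on $\dot h$, $z$ and $h$, in this order:
$$\|\dot h\|+\|z\|+\|h\|\le CQ\|x\|.\tag{12}$$

We now bound the entries of $z$ independently of $Q$. Below, $o(1)$ refers to $n\to\infty$ and is uniform in $T,x,\Delta,u$. Put $f=ux+\Delta h$. Since $Pz=-\gamma Ph+Pf$ and $Ph=GP(f+\mathcal N(z))$,
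$$\|Pz\|\le2\|f\|+\|\mathcal N(z)\|.$$
The entries of $w=z-Pz$ are at most $n^{-1/2}\|z\|=o(1)$ in modulus. Entrywise,
$$|\mathcal N(z_i)|\le|\mathcal N(z_i)-\mathcal N(w_i)|+|\mathcal N(w_i)|\le\tfrac1{24}|(Pz)_i|+Kw_i^2.$$
With (12), this gives $\|\mathcal N(z)\|\le\frac1{24}\|Pz\|+o(1)$. Hence
$$\|Pz\|\le3\|f\|+o(1),\qquad \|\mathcal N(z)\|\le\|f\|+o(1).$$
By (11), $\|h\|\le(\sqrt L+2\|f\|)/\gamma+o(1)$. We also have $\|f\|\le\beta_0(1+\|h\|)$. Together these give $\|f\|\le2\beta_0(1+\sqrt L/\gamma)+o(1)$, and so
$$\sup_{t\le T}|z_t|_\infty\le6\beta_0(1+\sqrt L/\gamma)+o(1).$$

Choose $\beta_0$ so that the first term on the right is at most $z_*/2$. For large $n$, this bound and (12) show that both inequalities defining smallness are strict. The signal $z$ is continuous and vanishes at early times, so it is small at all times.

*Step 4: Lipschitz dependence.* Take two parameter triples in the $\beta_0$-ball, at distance $d$, with states $h$ and $\bar h$. Subtract the corresponding formulas for the velocity in (11). By (8) and (10),
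$$\|\dot h-\dot{\bar h}\|\le2Qd\|x\|+\frac d\gamma\|\dot{\bar h}\|+\tfrac12\|\dot h-\dot{\bar h}\|.$$
By (12), both $\|\dot h-\dot{\bar h}\|$ and $\|z-\bar z\|$ are at most $CQd\|x\|$. The first formula in (11) then gives the same bound for $\|h-\bar h\|$.

The two readouts have norm at most $\sqrt L+1$ and differ by at most $d$. So $\tilde\theta\mapsto\widehat{\mathbf H}_{\tilde\theta}$ is $CQ$-Lipschitz on the ball, in the $W^1$ norm. For $\beta'<\beta$, every point of the $\beta$-ball is within $\beta-\beta'$ of the $\beta'$-ball. Hence $E_\theta$ is $CQ$-Lipschitz on $[0,\beta_0]$.

*Step 5: accuracy.* The unperturbed output differs from the linear functional with kernel $\rho_0$ by
$$c^\top G\mathcal N(z)=c^\top GJJ^\top\mathcal N(z).$$
By (8), (9) and (12), this difference and its time derivative are $o(1)\|x\|$. Thus $E_\theta(0)\le\epsilon$ for all large $m$. ∎
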